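# Existence and non-existence of large deviations rates for stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bajovic, Jakovetic and Kar proved a large deviations upper bound for stochastic gradient descent (SGD) with a strongly convex cost and iterate-dependent sub-Gaussian noise. We ask how far this bound can be improved towards a full large deviations principle (LDP). Under their assumptions, an exact rate need not exist. We construct four smooth losses on the plane, arbitrarily close to convex and with average $\frac12\|x\|^2$, for which $-\frac1k\log\mathbb P(\|X_k\|\ge\delta)$ oscillates by an arbitrarily large factor at every $\delta\in(0,1]$. In contrast, we prove that the full LDP always holds when the individual losses are convex and the noise is bounded. This requires no nondegeneracy of the noise, and the theorem also covers every least squares problem with finitely many data points. A second counterexample shows that boundedness cannot be replaced by any moment condition, however strong.

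## 1 Introduction

Large deviations theory summarizes the probability of a rare event by its exponential decay rate (Dembo and Zeitouni, 1998). For random vectors $X_k\in\mathbb R^d$ that converge to $x^\star$, the basic quantity is

$$J_k(\delta)=-\frac1k\log\mathbb P(\|X_k-x^\star\|\ge\delta).\tag{1}$$

A large deviations upper bound estimates $\liminf_kJ_k(\delta)$ from below. A full LDP adds a matching lower bound on the probabilities. It makes $J_k(\delta)$ converge for all but countably many $\delta$, and it expresses the limit through a single rate function.

We study this question for the minimization of $f(x)=\mathbb E[\phi(x,v)]$ by the SGD method

$$X_{k+1}=X_k-\alpha_k\nabla\phi(X_k,v_k),\qquad\alpha_k=\frac a{k+b},\tag{2}$$

with i.i.d. data $v_k$. We call $f$ the *cost* and the functions $\phi(\cdot,v)$ the *losses*. Bajovic et al. (2023) proved a large deviations upper bound for smooth, strongly convex costs and sub-Gaussian noise whose law may depend on the iterate. They obtained the full LDP when the cost is quadratic and the noise law is fixed. One might expect a finer analysis to give matching bounds in their whole setting. We show that this is false, and that the existence of a rate depends on the individual losses rather than on the cost.

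**Contributions.** First, we prove the full LDP for smooth convex losses whenever the iterates and the sampled gradients stay bounded (Theorem 1). The noise may be degenerate or vanish anywhere, every $a>0$ is allowed, and strong convexity is not needed. The theorem covers every problem with finitely many convex losses in the setting of Bajovic et al. (2023). It also covers least squares on finite data sets, which in general lies outside that setting.

Second, we show that neither convexity nor boundedness can be relaxed, even for $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$. If the losses may have arbitrarily small negative curvature, the upper and lower limits of (1) can differ by any prescribed factor, at all small radii simultaneously. The LDP can then fail even with a uniformly positive definite noise covariance (Theorem 2). If the losses are convex, it can fail for unbounded noise with arbitrarily light tails (Theorem 3). These examples satisfy all the assumptions of Bajovic et al. (2023).

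Our results are related to the large deviations theory of stochastic approximation. Woodroofe (1972) treats the scalar Robbins–Monro process. Kushner (1984), Dupuis and Kushner (1985) and, in great generality, Hult et al. (2025) prove sample path LDPs for decreasing step sizes. In the theorem of Hult et al. (2025), the algorithm is restarted from a prescribed point at a late iteration and observed while the step sizes sum to a constant. For (2), this is a range of iterations from $\theta k$ to $k$. The law of $X_k$ from a fixed initial point also depends on all earlier iterations, and our counterexamples show that this dependence can destroy the LDP.

For SGD itself, Jongeneel et al. (2024) extend the upper bound to Polyak–Łojasiewicz costs. Armacki et al. (2026) determine the decay speed for nonconvex costs up to logarithmic factors. Azizian et al. (2024) consider a different limit, in which a constant step size tends to zero.

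The closest LDPs from a fixed initial point that we know concern urns and self-interacting chains (Franchini, 2017; Budhiraja and Waterbury, 2022; Budhiraja et al., 2023). The discounted form of our rate function appears in the last two works, whose lower bounds assume positivity or irreducibility of the transition kernels. Like them, we obtain the upper bound by the weak convergence method of Dupuis and Ellis (1997). SGD need not be irreducible, since it may be unable to return to a region that it has left. Our lower bound replaces irreducibility by a time change estimate for convex losses.

Section 2 gives the setup, and Section 3 states and discusses the results. Section 4 constructs the oscillating example, Section 5 proves the lower bound, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Setup and preliminaries

The data have law $\pi$ on a Polish space $\mathcal V$, and $\phi$ is measurable. The point $X_1$ is deterministic, $a>0$ and $b\ge0$. We write $g(x,v)=\nabla_x\phi(x,v)$ and denote the gradient noise by $Z(x,v)=\nabla f(x)-g(x,v)$.

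**Assumption 1** (Smoothness). Each $g(\cdot,v)$ is $L$-Lipschitz, and $\phi(0,\cdot)$ and $g(0,\cdot)$ are integrable.

**Assumption 2** (Convexity). Each loss $\phi(\cdot,v)$ is convex.

**Assumption 3** (Boundedness). We have $\sup_v\|g(0,v)\|<\infty$, and there is a constant $D$ such that $\|X_k\|\le D$ almost surely for all $k$.

**Proposition 1.** *Under Assumption 1, Assumption 3 holds in each of the following cases.*

1. *The cost is strongly convex and $\sup_{x,v}\|Z(x,v)\|<\infty$.*
2. *The set $\mathcal V$ is finite and $\phi(x,v)=\ell_v(w_v^\top x)$, where each $\ell_v$ is convex and attains its minimum.*

The proof is in Appendix A. The second case includes least squares and Huber regression.

### 2.1 Regular instances

Let $\Lambda(\lambda;x)=\log\mathbb E[e^{\lambda^\top Z(x,v)}]$. In model (2), the noise has zero mean and its conditional law depends only on the current iterate. The next definition collects the remaining assumptions of Bajovic et al. (2023).

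**Definition 1.** An instance of (2) is *regular* if $f$ is twice differentiable, has a Lipschitz gradient and is $\mu$-strongly convex with $a\mu>1$, and if there are constants $C_1,L_\Lambda$ such that, for all $\lambda,x,y$,

$$\Lambda(\lambda;x)\le\tfrac12C_1\|\lambda\|^2,\qquad|\Lambda(\lambda;x)-\Lambda(\lambda;y)|\le L_\Lambda\|\lambda\|^2\|x-y\|.\tag{3}$$

For finitely many losses, the first inequality forces the noise to be bounded. The following lemma, proved in Appendix A, will verify (3) in our examples.

**Lemma 1.** *Suppose that Assumption 1 holds and $\sup_x\|Z(x,v)\|\le B(v)$, where $\mathbb E[e^{cB(v)^2}]<\infty$ for some $c>0$. Then (3) holds.*

Our examples have $f(x)=\frac12\|x\|^2$ and allow any $a>1$ and $b\ge2a$. This includes the value $b=4a^2/(2a-1)$ that Bajovic et al. (2023) use for this cost.

For $r>0$ we fix an even $C^\infty$ function $q_r$ on $\mathbb R$ with $q_r=0$ on $[-r,r]$, $0\le q_r''\le1$ everywhere, and $q_r''=1$ outside $[-r-1,r+1]$. It satisfies $|u-q_r'(u)|\le\min\{|u|,r+1\}$.

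### 2.2 Large deviations preliminaries

**Definition 2.** A *rate function* is a lower semicontinuous function $I:\mathbb R^d\to[0,\infty]$. It is *good* if its level sets are compact. The sequence $X_k$ satisfies the *LDP* with rate function $I$ if, for all closed $F$ and open $G$,

$$\limsup_k\tfrac1k\log\mathbb P(X_k\in F)\le-\inf_FI,\qquad\liminf_k\tfrac1k\log\mathbb P(X_k\in G)\ge-\inf_GI.\tag{4}$$

Whatever the rate function is, the LDP implies that, for closed $F$ contained in open $G$,

$$\limsup_k\tfrac1k\log\mathbb P(X_k\in F)\le\liminf_k\tfrac1k\log\mathbb P(X_k\in G).\tag{5}$$

Our counterexamples violate (5).

### 2.3 Key technical lemma

Suppose that Assumptions 1 and 3 hold. The points that SGD can approach at arbitrarily late times form the compact set

$$\mathcal R=\bigcap_{m\ge1}\overline{\bigcup_{k\ge m}\operatorname{supp}X_k}.$$

It depends on $\pi$ only through its null sets. For a probability density $p$ with respect to $\pi$, put

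$$g_p(x)=\int g(x,v)p(v)\,\pi(dv),\qquad\mathrm{KL}(p)=\int p\log p\,d\pi.$$

A *control* is a jointly measurable family $(p_s)_{s\le0}$ of such densities. We measure time by $s_k=\sum_{l<k}1/(l+b)=\log k+O(1)$.

**Definition 3.** A Lipschitz path $y:(-\infty,0]\to\mathcal R$ and a control $p$ form an *admissible pair* if

$$\dot y(s)=-a\,g_{p_s}(y(s))\quad\text{for almost every }s.\tag{6}$$

With $\inf\emptyset=\infty$, we set

$$I(x)=\inf\left\{\int_{-\infty}^0e^s\,\mathrm{KL}(p_s)\,ds:\ (y,p)\text{ admissible},\ y(0)=x\right\}.\tag{7}$$

**Lemma 2.** *Let $y^j$ be uniformly Lipschitz paths on $(-\infty,0]$, bounded in norm by $D$, and let $p^j$ be controls. Suppose that, for some $c<\infty$ and every $T>0$, as $j\to\infty$,*

1. $\limsup_j\int_{-T}^0e^s\,\mathrm{KL}(p^j_s)\,ds\le c$;
2. $y^j(0)-y^j(-T)+a\int_{-T}^0g_{p^j_s}(y^j(s))\,ds\to0$;
3. $\operatorname{dist}(y^j(-T),\mathcal R)\to0$.

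*Then a subsequence of $y^j$ converges locally uniformly to the path of an admissible pair $(y,p)$ with $\int_{-\infty}^0e^s\,\mathrm{KL}(p_s)\,ds\le c$.*

The proof is in Appendix B. Applied to nearly optimal pairs, the lemma shows that $I$ is a good rate function and that the infimum in (7) is attained when it is finite.

## 3 Large deviations rates for SGD iterates $X_k$

### 3.1 Rates for $\|X_k-x^\star\|$

We first relate (1) to a deterministic quantity. For finite $\mathcal V$, let $S_m$ be the largest value of $\|X_m\|$ over all sample sequences.

**Lemma 3.** *Let $\pi$ be uniform on $N$ points, $f(x)=\frac12\|x\|^2$ and $\|Z(x,v)\|\le2\|x\|$. Let $0<\delta\le r/4$.*

1. *If $S_m\ge r$ for infinitely many $m$, then $\liminf_kJ_k(\delta)\le(3\delta/r)^{1/a}\log N$.*
2. *If $S_m\le r$ for infinitely many $m$, then $\limsup_kJ_k(\delta)\ge(\delta/(3r))^{1/a}/(256a^2)$.*

*If either hypothesis holds for all $m$, the corresponding bound holds for both the upper and the lower limit.*

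The proof is in Appendix C. Part 1 forces the iterate to stay far away for a while and then releases it. Galli et al. (2026) use a related event, on which the iterates do not move, to prove lower bounds in the interpolation regime.

### 3.2 Main results

The main step towards the LDP is the following lower bound, proved in Section 5.

**Lemma 4.** *Suppose that Assumptions 1–3 hold. For every admissible pair $(y,p)$ and every $\delta>0$,*

$$\liminf_k\frac1k\log\mathbb P(\|X_k-y(0)\|<\delta)\ge-\int_{-\infty}^0e^s\,\mathrm{KL}(p_s)\,ds.\tag{8}$$

This gives the second inequality in (4). The first does not need convexity and is proved in Appendix B. Together they yield our first theorem.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, with any $a>0$ and $b\ge0$. Then $X_k$ satisfies the LDP with the good rate function (7).*

The next two theorems show that the hypotheses are sharp. They are proved in Section 4 and Appendix D, respectively.

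**Theorem 2** (Almost convex losses). *Fix $a>1$, $b\ge2a$, $K>1$ and $\omega>0$. There are four $C^\infty$ losses on $\mathbb R^2$, with Hessian eigenvalues in $[-\omega,3]$ and average $\frac12\|x\|^2$, such that the following holds under uniform sampling, for all $X_1$ in a nonempty open set.*

1. *The instance is regular and has bounded noise. For some $c>0$ and every $\delta\in(0,1]$,*
$$0<\liminf_kJ_k(\delta)\le c\,\delta^{1/a},\qquad Kc\,\delta^{1/a}\le\limsup_kJ_k(\delta)<\infty.\tag{9}$$
2. *Adding a small zero-mean random linear term to two of the losses gives a regular instance with bounded noise whose covariance is positive definite, uniformly in $x$. For this instance, $\mathbb P(\|X_k\|>6)=0$ for infinitely many $k$, and $\mathbb P(\|X_k\|\ge7)\ge16^{-k}$ for infinitely many $k$.*

*Neither instance satisfies an LDP.*

**Theorem 3** (Almost bounded noise). *Fix $a>1$, $b\ge2a$ and a nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$. There is a regular instance on $\mathbb R^2$ with $f(x)=\frac12\|x\|^2$, convex $C^\infty$ losses with $L=3$, and*

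$$\mathbb E\big[\Phi\big(\textstyle\sup_x\|Z(x,v)\|\big)\big]<\infty,$$

*for which the second coordinate $h_k$ of $X_k$ satisfies*

$$\limsup_k\tfrac1k\log\mathbb P(h_k\ge2)>-\infty,\qquad\liminf_k\tfrac1k\log\mathbb P(h_k>1)=-\infty.$$

*In particular, no LDP holds.*

### 3.3 Discussions and interpretations

#### 3.3.1 Positivity of $I$

If $I(x)=0$, an optimal path is a gradient flow of $f$ that is bounded for all negative times. For strongly convex $f$, this forces $x=x^\star$. Since $I$ is good, every closed set that avoids $x^\star$ has exponentially small probability.

#### 3.3.2 Dependence on the initial point and the gap to convex bounds

Let $d=1$, $a>1$ and $b\ge2a$. Sample the convex losses $q_r(x)$ and $x^2-q_r(x)$ with equal probabilities, starting from $X_1\in(0,r]$. This instance is regular, and Theorem 1 applies to it. Each step multiplies the iterate by $1$ or by $1-2\alpha_k$, so $S_m=X_1$ for all $m$. By Lemma 3, the exponent (1) is of exact order $(\delta/X_1)^{1/a}$ for $\delta\le X_1/4$. Thus the rate function can depend on $X_1$, which enters (7) through $\mathcal R$.

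The bound of Bajovic et al. (2023) is a Fenchel–Legendre transform and is therefore convex. In this example, any convex rate function $\overline I$ that satisfies the upper bound in (4) has $\overline I(0)=0$ and $\overline I(X_1)\le\log2$. Hence $\overline I(\delta)\le(\delta/X_1)\log2$, which falls short of the true exponent by a factor that diverges as $\delta\to0$.

#### 3.3.3 Scope of the results

Theorems 2 and 3 are consistent with the upper bound of Bajovic et al. (2023). They show that no improvement of it can have a matching lower bound under the same assumptions. They do not say that Assumptions 2 and 3 are necessary for each individual instance. For example, the quadratic LDP of that paper allows unbounded noise with a fixed law.

## 4 Quadratic cost: construction of an oscillating rate

We now prove Theorem 2. Two of the losses can carry the iterate around a closed curve, at essentially only one speed. Any departure from that speed pushes the iterate inwards, and it cannot come back. An iterate that is still far from the origin therefore has an almost deterministic position. If the curve is long and narrow, $S_k$ oscillates.

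### 4.1 The curve and its phase

Fix $\rho\ge10$. In polar coordinates, put

$$R(\vartheta)=4+(\rho-4)\sin^2\vartheta,\qquad n(x)=\log\frac{\|x\|}{R(\vartheta)},\qquad\Gamma=\{n=0\},$$

with $n(0)=-\infty$. Note that $x^\top\nabla n=1$. Along the flow of $\nabla n/\|\nabla n\|^2$, the function $n$ grows at unit speed, so each flow line meets $\Gamma$ exactly once. Let $t(x)$ be the arc length parameter of this meeting point. Then $(t,n)$ are smooth orthogonal coordinates on $\mathbb R^2\setminus\{0\}$, with $t$ ranging over a circle.

Let $A=\|\partial_tx\|^2=\|\nabla t\|^{-2}$. On $\Gamma$, the vector $\partial_nx$ is the outer unit normal divided by $\|\nabla n\|$. Differentiating it in $t$ gives

$$A(t,n)=1+nA_1(t)+O(n^2),\qquad A_1=2\varkappa/\|\nabla n\|,$$

where $\varkappa$ is the signed curvature of $\Gamma$. The curvature has the sign of $R^2+2R'^2-RR''$, which is negative at $\vartheta=0$ and positive at $\vartheta=\pi/2$. We can therefore choose a smooth function $w(t)>0$ with $\oint w\,dt=1$ and $\oint wA_1\,dt=0$. These two identities make the *phase*

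$$\Theta(t,n)=\int_0^tw(u)\big(1+nA_1(u)\big)\,du\pmod1$$

a well defined smooth map into $\mathbb R/\mathbb Z$. Its restriction to $\Gamma$ is a diffeomorphism, whose inverse we denote by $\gamma$.

### 4.2 The losses

Cover the $t$-circle by two proper closed arcs $T_1,T_2$. For $i=1,2$, choose smooth functions $\chi_i,F_i$ on the circle such that $\chi_i$ vanishes exactly on $T_i$ and $F_i'=-1/w$ in a neighborhood of $T_i$. Put

$$n_0=\log\rho,\qquad\mathcal D=\{-n_0-1\le n\le1\}.$$

Then $n(x)\le1$ implies $\|x\|<3\rho$, and $n(x)\le-n_0$ implies $\|x\|\le1$. Let $\zeta$ be smooth, compactly supported and equal to $1$ on $[-n_0-2,2]$. For $M\ge1$, define

$$\psi_i=\zeta(n)\Big(F_i(t)+n\chi_i(t)^2+\tfrac13Mn^3\Big)\in C_c^\infty(\mathbb R^2\setminus\{0\}).$$

**Lemma 5.** *Let $E_i=\chi_i^2+Mn^2$. There is $C\ge1$, independent of $M$, such that on $\mathcal D$*

$$\frac{E_i}C\le\nabla n^\top\nabla\psi_i\le CE_i,\qquad|\nabla\Theta^\top\nabla\psi_i+1|\le C\,\nabla n^\top\nabla\psi_i,\qquad\frac{x^\top\nabla\psi_i}{\|x\|}\ge-C.$$

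*Proof.* On $\mathcal D$ we have $\nabla\psi_i=(F_i'+2n\chi_i\chi_i')\nabla t+E_i\nabla n$. The first claim follows from orthogonality, and the third from $x^\top\nabla n=1$ and $E_i\ge0$. Next,

$$\nabla\Theta^\top\nabla\psi_i=\frac{1+nA_1}{A}\,\big(wF_i'+2wn\chi_i\chi_i'\big)+\partial_n\Theta\,\|\nabla n\|^2E_i.$$

The fraction is $1+O(n^2)$. The function $wF_i'+1$ is supported in a compact subset of $\{\chi_i\ne0\}$, so it is $O(\chi_i^2)$. Finally, $2|n\chi_i|\le E_i$. The whole expression is therefore $-1+O(E_i)$, uniformly in $M\ge1$. ∎

We now fix the parameters in order. Enlarge $C$ so that $C\ge1+7\rho\operatorname{Lip}(\Theta|_{\mathcal D})$. By compactness, there is $\sigma\in(0,1/4)$ such that

$$|n(x)|\le2\sigma,\quad\operatorname{dist}(\Theta(x),\theta)\le(2C+3)\sigma\quad\Longrightarrow\quad\|x-\gamma(\theta)\|\le1.\tag{10}$$

Set $M=8C^2n_0/\sigma^3$. The last parameter $\varepsilon>0$ is taken sufficiently small in terms of all the others, and $C'$ denotes constants that do not depend on $\varepsilon$ or $k$. The four losses are

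$$\phi_i(x)=q_{3\rho}(\|x\|)+\varepsilon\psi_i(x),\qquad\phi_{i+2}(x)=\|x\|^2-\phi_i(x),\qquad i=1,2.$$

Their average is $\frac12\|x\|^2$. The Hessian of $q_{3\rho}(\|x\|)$ has eigenvalues in $[0,1]$, so those of the losses lie in $[-\omega,3]$. The noise takes the values $\pm(x-\nabla\phi_i(x))$, $i=1,2$. It is bounded, and its norm is at most $2\|x\|$ because $\psi_i$ vanishes near the origin. By Lemma 1, the instance is regular.

For part 2, add $\xi^\top x$ to $\phi_3$ and $\phi_4$, where $\xi$ is drawn independently and uniformly from $\{(\pm\varepsilon,0),(0,\pm\varepsilon)\}$. The data are now uniform on 16 points, the instance is still regular, and the eigenvalues of the noise covariance are at least $\varepsilon^2/4$.

### 4.3 Oscillation of the support

**Lemma 6.** *Let $\sigma/2<n(X_1)<\sigma$. In both instances, $4\le S_k\le3\rho$ for all $k$. Moreover, $S_k\ge\rho-1$ for infinitely many $k$, and $S_k\le6$ for infinitely many $k$.*

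*Proof. One-step estimates.* A step of size $\alpha=\alpha_k$ from a point with $n(x)\le1$ has one of two forms:

$$x'=x-\varepsilon\alpha\nabla\psi_i(x)\quad\text{(slow)},\qquad x'=(1-2\alpha)x+e,\ \ \|e\|\le C'\varepsilon\alpha\quad\text{(fast)}.$$

We claim that every step from $x\in\mathcal D$ satisfies

$$n(x')\le n(x)-\varepsilon\alpha Mn(x)^2/C+C'\varepsilon^2\alpha^2,\qquad\|x'\|\le\|x\|+2C\varepsilon\alpha,\tag{11}$$

and, if also $x'\in\mathcal D$,

$$\operatorname{dist}\big(\Theta(x'),\Theta(x)+\varepsilon\alpha\big)\le C\big(n(x)-n(x')\big)+C'\varepsilon^2\alpha^2.\tag{12}$$

For slow steps, this follows from Lemma 5 and Taylor's formula for $n$, $\|\cdot\|$ and $\Theta$. For fast steps, we have $1-2\alpha\ge1/(1+b)$, so

$$n(x')=\log(1-2\alpha)+n\Big(x+\frac e{1-2\alpha}\Big)\le n(x)-\alpha.$$

Also $\|x'\|\le\|x\|$ and $\|x'-x\|\le7\rho\alpha$. These bounds give (11) for small $\varepsilon$, and they give (12) by the choice of $C$.

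*Inward motion is irreversible.* If $n(x)\le-n_0-1$, then $x'$ lies within $C'\varepsilon$ of the compact star-shaped set $\{n\le-n_0-1\}$, so $n(x')\le-n_0$. If $-n_0-1\le n(x)<-\sigma$, then (11) gives

$$n(x')\le n(x)-\varepsilon\alpha M\sigma^2/(2C).\tag{13}$$

Hence the sets $\{n<-\sigma\}$ and $\{n\le-n_0\}$ are absorbing. We may assume that $C'\varepsilon^2\sum_k\alpha_k^2\le\sigma$. Summing (11) up to the first visit to $\{n<-\sigma\}$ then shows that $n(X_k)\le2\sigma$ at all times. In particular, $S_k\le3\rho$.

*The phase is almost deterministic.* Put $\theta_k=\Theta(X_1)+\varepsilon\sum_{l<k}\alpha_l$. If $n(X_j)\ge-\sigma$, then $X_1,\dots,X_j\in\mathcal D$. Summing (12) yields

$$n(X_j)\ge-\sigma\quad\Longrightarrow\quad\operatorname{dist}(\Theta(X_j),\theta_j)\le(2C+1)\sigma.\tag{14}$$

The increments of $\theta_k$ tend to zero and have an infinite sum. Thus $\theta_k$ comes within $\sigma$ of each point of $\mathbb R/\mathbb Z$ infinitely often.

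*One sample sequence stays outside $\Gamma$.* At each step, choose $i\in\{1,2\}$ with $t(X_k)\in T_i$. Then $E_i=Mn^2$, and $n_k=n(X_k)$, $k\ge1$, satisfies

$$n_{k+1}\ge n_k-CM\varepsilon\alpha_kn_k^2-C'\varepsilon^2\alpha_k^2.$$

For small $\varepsilon$, the right side is increasing in $n_k\in[0,1]$. At $n_k=\sigma/(2k)$, it is at least $\sigma/(2k)-\sigma/(4k^2)\ge\sigma/(2k+2)$. By induction, $n_k\ge\sigma/(2k)>0$ for all $k$, so $S_k\ge4$.

Choose $\theta^+$ with $\|\gamma(\theta^+)\|=\rho$. Whenever $\operatorname{dist}(\theta_k,\theta^+)\le\sigma$, relations (10) and (14) applied to this sequence give $S_k\ge\rho-1$.

*At other times, all sample sequences are close to the origin.* Choose $\theta^-$ with $\|\gamma(\theta^-)\|=4$. Let $\operatorname{dist}(\theta_k,\theta^-)\le\sigma$, and consider any sample sequence. If $n(X_k)\le-n_0$, then $\|X_k\|\le1$. Otherwise, let $j\le k$ be the last index with $n(X_j)\ge-\sigma$. The iterates $X_{j+1},\dots,X_k$ satisfy $-n_0<n<-\sigma$, so (13) and the choice of $M$ give

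$$\varepsilon\sum_{l=j}^{k-1}\alpha_l\le\varepsilon+\frac{2Cn_0}{M\sigma^2}\le\frac\sigma{2C}.$$

By (14), $\operatorname{dist}(\Theta(X_j),\theta^-)\le(2C+3)\sigma$. Hence $\|X_j\|\le5$ by (10), and $\|X_k\|\le5+\sigma\le6$ by (11). ∎

*Proof of Theorem 2.* For the first instance, Lemmas 3 and 6 show that both limits in (9) are positive and finite, and that

$$\liminf_kJ_k(\delta)\le\Big(\frac{3\delta}{\rho-1}\Big)^{1/a}\log4,\qquad\limsup_kJ_k(\delta)\ge\frac1{256a^2}\Big(\frac\delta{18}\Big)^{1/a}.$$

Taking $\rho$ large in terms of $a$ and $K$ proves (9). Condition (5) then fails for $F=\{\|x\|\ge1\}$ and $G=\{\|x\|>\delta\}$ whenever $K^{-a}<\delta<1$.

Part 2 follows from Lemma 6, because every sample sequence that determines $X_k$ has probability at least $16^{-k}$. Here (5) fails for $F=\{\|x\|\ge7\}$ and $G=\{\|x\|>6\}$. ∎

## 5 Proof of Lemma 4

By the definition of $\mathcal R$, SGD can come close to any point of the path $y$, but possibly at the wrong time. We correct the timing by following $y$ slightly faster. Convexity will make the accumulated squared error quadratic in the change of speed.

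We may assume that the integral in (8) is finite. In this proof, $C$ and the constants in $O(\alpha_l^2)$ depend only on $a$, $L$, $D$ and $\sup_v\|g(0,v)\|$.

*Step 1: joining the path.* Fix $\varepsilon\in(0,1)$. Cover $\mathcal R$ by finitely many open balls $B_j$ of radius $\varepsilon$ with centers in $\mathcal R$. For each ball, choose $m_j\ge1+\varepsilon^{-2}$ with $\mathbb P(X_{m_j}\in B_j)>0$. Put

$$\bar s=\max_js_{m_j},\qquad\bar p=\min_j\mathbb P(X_{m_j}\in B_j).$$

These numbers do not depend on $k$.

Let $k$ be so large that $s_k\ge2\bar s$. Choose $j$ with $y(-s_k)\in B_j$, write $m=m_j$, and define

$$\kappa=1+\eta=\frac{s_k}{s_k-s_m},\qquad\tau_l=\kappa(s_l-s_k),\qquad y_l=y(\tau_l),\qquad m\le l\le k.$$

Then $\tau_m=-s_k$, $\tau_k=0$ and $0\le\eta\le2\bar s/s_k\le1$. Let $p^l$ be the average of $p_s$ over $[\tau_l,\tau_{l+1}]$, an interval of length $\kappa/(l+b)$. By (6) and Lipschitz continuity,

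$$y_{l+1}=y_l-\kappa\alpha_lg_{p^l}(y_l)+O(\alpha_l^2).\tag{15}$$

Define a law $\mathbb Q$ for $(v_1,\dots,v_{k-1})$ as follows. The first $m-1$ samples have their original law conditioned on $X_m\in B_j$. Each later sample $v_l$ is drawn independently with density $p^l$. Since $\mathbb Q\ll\mathbb P$, the bound $\|X_l\|\le D$ also holds under $\mathbb Q$.

*Step 2: following the path.* Put $W_l=\kappa X_l-y_l$. The factor $\kappa$ makes the two step sizes agree, since (2) and (15) give

$$W_{l+1}=W_l-\kappa\alpha_l\big(g(X_l,v_l)-g_{p^l}(y_l)\big)+O(\alpha_l^2).$$

Let $\Delta_l=g_{p^l}(X_l)-g_{p^l}(y_l)$. All the vectors involved are bounded, so

$$\mathbb E_{\mathbb Q}\big[\|W_{l+1}\|^2\mid v_1,\dots,v_{l-1}\big]\le\|W_l\|^2-2\kappa\alpha_lW_l^\top\Delta_l+C\alpha_l^2.$$

The map $g_{p^l}$ is the $L$-Lipschitz gradient of a convex function. The inequality of Baillon and Haddad (1977) therefore gives $(X_l-y_l)^\top\Delta_l\ge\|\Delta_l\|^2/L$. As $W_l=X_l-y_l+\eta X_l$, we obtain

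$$W_l^\top\Delta_l\ge\frac{\|\Delta_l\|^2}L-\eta D\|\Delta_l\|\ge-\frac{LD^2\eta^2}4.$$

This is the only use of convexity. We have $\|W_m\|\le2\varepsilon+\eta D$ and $\sum_{l\ge m}\alpha_l^2\le a^2\varepsilon^2$. Summing over $l$ gives

$$\mathbb E_{\mathbb Q}\|W_k\|^2\le(2\varepsilon+\eta D)^2+aLD^2\eta^2s_k+C\varepsilon^2.$$

Here $\eta^2s_k\le4\bar s^2/s_k\to0$. Since $\|X_k-y(0)\|\le\|W_k\|+\eta D$, the event $\mathcal A_k=\{\|X_k-y(0)\|<\delta\}$ satisfies

$$\liminf_k\mathbb Q(\mathcal A_k)\ge1-C\varepsilon^2/\delta^2.\tag{16}$$

*Step 3: the entropy of the change of measure.* By Jensen's inequality,

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\log\frac1{\bar p}+\sum_{l=m}^{k-1}\mathrm{KL}(p^l)\le\log\frac1{\bar p}+\sum_{l=m}^{k-1}(l+b)\int_{\tau_l}^{\tau_{l+1}}\mathrm{KL}(p_s)\,ds.$$

From $s_k-s_l\le\frac1{l+b}+\log\frac{k+b}{l+b}$, we get $l+b\le(k+b)e^{\varepsilon+s/\kappa}$ for $s\ge\tau_l$. Also $s/\kappa=s+|s|s_m/s_k$ for $s\le0$. Therefore

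$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\log\frac1{\bar p}+(k+b)e^\varepsilon\int_{-s_k}^0e^{|s|\bar s/s_k}\,e^s\,\mathrm{KL}(p_s)\,ds.$$

On the range of integration, the factor $e^{|s|\bar s/s_k}$ is at most $e^{\bar s}$, and it tends to $1$ pointwise. Dominated convergence yields

$$\limsup_k\frac1k\mathrm{KL}(\mathbb Q\|\mathbb P)\le e^\varepsilon\int_{-\infty}^0e^s\,\mathrm{KL}(p_s)\,ds.\tag{17}$$

Finally, the data processing inequality gives

$$-\mathbb Q(\mathcal A_k)\log\mathbb P(\mathcal A_k)\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2.$$

Combining this with (16) and (17) and letting $\varepsilon\to0$ proves (8). ∎

**Remark 1.** If all losses are $\mu$-strongly convex, the constraint $y(s)\in\mathcal R$ in (7) can be replaced by boundedness of $y$, so $I$ does not depend on $X_1$. Indeed, apply Step 2 with $m=1$ and $\kappa=1$ to any bounded solution of (6). It gives $\mathbb E_{\mathbb Q}\|W_{l+1}\|^2\le(1-2\mu\alpha_l)\mathbb E_{\mathbb Q}\|W_l\|^2+C\alpha_l^2$, where $C$ now also depends on $\sup\|y\|$. Hence $\mathbb E_{\mathbb Q}\|X_k-y(0)\|^2\to0$, and $y(0)\in\mathcal R$. The same argument applies to every time shift of $y$.

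## 6 Conclusions

A strongly convex cost and sub-Gaussian noise make the error probability of SGD exponentially small, but they do not guarantee that it has an exponential rate. With convex losses and bounded noise, the full LDP always holds, and its rate function is the value of a discounted control problem on the set that SGD can reach. It can fail under an arbitrarily small amount of negative curvature, or under arbitrarily light unbounded tails, even for a quadratic cost in the plane.

## Appendix A.

*Proof of Proposition 1.* In both cases $g(0,\cdot)$ is bounded, so each individual iterate is bounded. It suffices to consider the steps with $\alpha_kL\le1$.

In the first case, let $B=\sup\|Z\|$. Then

$$\|X_{k+1}-x^\star\|\le(1-\alpha_k\mu)\|X_k-x^\star\|+\alpha_kB\le\max\{\|X_k-x^\star\|,B/\mu\}.$$

In the second case, we may ignore the data with $w_v=0$. Let $P_v$ be the orthogonal projection onto an affine hyperplane, normal to $w_v$, on which $\phi(\cdot,v)$ is minimal. The gradient $g(x,v)$ is a multiple of $x-P_vx$ with coefficient in $[0,L]$. Each step therefore ends on the segment from $x$ to $P_vx$. Since the $P_v$ are affine, the convex hull of all images of a set under finite products of the $P_v$ is invariant under these steps. Every such product $T$ satisfies $\|Tx\|\le\|x\|+\|T0\|$, so it remains to bound $\|T0\|$ uniformly. This goes back to Aharoni et al. (1984), and we include an argument for completeness.

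Let $U$ be the span of the normals used in $T$. There are finitely many such spaces. We show by induction on $\dim U$ that $\|T0\|\le C$ and that the linear part of $T$ has norm at most $\varrho<1$ on $U$, with constants independent of $T$. The case $U=\{0\}$ is trivial.

Cut $T$ into shortest consecutive blocks whose normals span $U$, followed by a remainder whose normals span less. A block has the form $P_vT'$, where the normals of $T'$ span a hyperplane $U'$ of $U$ and $w_v\notin U'$. By induction, $\|P_vT'0\|$ is bounded.

Write a unit vector of $U$ as $u'+u''$, with $u'\in U'$ and $u''\perp U'$. The linear part of $T'$ maps it to $y+u''$, where $y\in U'$ and $\|y\|\le\varrho\|u'\|$. The projection of any such vector onto $w_v^\perp$ has norm less than $1$, because equality would require $u'=0$ and $u''\perp w_v$. By compactness, these norms are bounded away from $1$. The blocks are thus uniform contractions of $U$ that move the origin a bounded distance. The remainder is nonexpansive and, by induction, also moves the origin a bounded distance. Both claims follow. ∎

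*Proof of Lemma 1.* The variable $\lambda^\top Z(x,v)$ has zero mean and is bounded in modulus by $\|\lambda\|B(v)$. The first inequality in (3) follows from the equivalence of the standard definitions of sub-Gaussian variables (Vershynin, 2018, Proposition 2.5.2).

For the second, let $V=Z(x,v)-Z(y,v)$. Then $\mathbb EV=0$ and $\|V\|\le2L\|x-y\|$. This gives $|\Lambda(\lambda;x)-\Lambda(\lambda;y)|\le2L\|\lambda\|\|x-y\|$, which suffices for $\|\lambda\|\ge1$. Both moment generating functions are at least $1$, so for $\|\lambda\|\le1$ the difference of their logarithms is at most

$$\Big|\mathbb E\big[e^{\lambda^\top Z(x,v)}-e^{\lambda^\top Z(y,v)}-\lambda^\top V\big]\Big|\le\mathbb E\big[|\lambda^\top V|(e^{\|\lambda\|B}-1)\big]\le2L\,\mathbb E[Be^B]\,\|\lambda\|^2\|x-y\|.\qquad∎$$

## Appendix B.

*Proof of Lemma 2.* By the Arzelà–Ascoli theorem, a subsequence of $y^j$ converges locally uniformly to a Lipschitz path $y$. By condition 3, this path takes values in $\mathcal R$.

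By condition 1 and the de la Vallée-Poussin criterion, a tail of the sequence $p^j$ is uniformly integrable on each set $[-T,0]\times\mathcal V$. The Dunford–Pettis theorem and a diagonal argument give a further subsequence that converges weakly in $L^1(ds\otimes\pi)$ on all these sets. The limit $p$ is nonnegative. Testing against functions of $s$ shows that $\int p_s\,d\pi=1$ for almost every $s$.

On $[-T,0]\times\mathcal V$, the bounded functions $g(y^j(s),v)$ converge uniformly to $g(y(s),v)$. Condition 2 therefore passes to the limit and gives (6). The functional $p\mapsto\int_{-T}^0e^s\,\mathrm{KL}(p_s)\,ds$ is convex and, by Fatou's lemma, lower semicontinuous in $L^1$. It is thus weakly lower semicontinuous, and its value at the limit is at most $c$. Letting $T\to\infty$ completes the proof. ∎

*Proof of the upper bound in Theorem 1.* Let $F$ be closed and $0<c_0<c$. Suppose that $\mathbb P(X_k\in F)\ge e^{-c_0k}$ for infinitely many $k$. It suffices to show that $\inf_FI\le c$.

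For such $k$, let $\mathbb Q$ be the law of $(v_1,\dots,v_{k-1})$ conditioned on $X_k\in F$. Let $\hat p_l$ be the conditional density of $v_l$ given the earlier samples under $\mathbb Q$. The chain rule for relative entropy gives

$$\mathbb E_{\mathbb Q}\sum_{l<k}\mathrm{KL}(\hat p_l)=-\log\mathbb P(X_k\in F)\le c_0k.$$

Hence $\sum_{l<k}\mathrm{KL}(\hat p_l)\le ck$ with $\mathbb Q$-probability at least $1-c_0/c$. The sums

$$M_j=\sum_{\sqrt k\le l<j}\alpha_l\big(g(X_l,v_l)-g_{\hat p_l}(X_l)\big)$$

form a $\mathbb Q$-martingale with $\mathbb E_{\mathbb Q}\|M_k\|^2=O(k^{-1/2})$. By Doob's inequality, $\max_{j\le k}\|M_j\|\le k^{-1/8}$ with probability tending to $1$. For large $k$, we can therefore fix one outcome for which both bounds hold and each $X_l$ lies in the support of its original law.

For this outcome, let $y^k$ interpolate linearly between the values $y^k(s_l-s_k)=X_l$, and let $p^k_s=\hat p_l$ on $[s_l-s_k,s_{l+1}-s_k)$. For $s<-s_k$, put $y^k(s)=X_1$ and $p_s^k=1$. These paths are uniformly Lipschitz.

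On a fixed window $[-T,0]$, the ratio $l/k$ is bounded away from zero, and

$$\int_{s_l-s_k}^{s_{l+1}-s_k}e^s\,ds=\frac{1+o(1)}k$$

uniformly in $l$. This gives condition 1 of Lemma 2. The expression in condition 2 is $O(k^{-1/8})$, by the bound on $M_j$ and Lipschitz continuity. Condition 3 holds because, by compactness, $\sup_{x\in\operatorname{supp}X_l}\operatorname{dist}(x,\mathcal R)\to0$. Since $y^k(0)\in F$, Lemma 2 gives a point $y(0)\in F$ with $I(y(0))\le c$. ∎

## Appendix C.

*Proof of Lemma 3.* Let $m$ be so large that $\alpha_m\le1/8$, and put $\beta_{m,k}=\prod_{l=m}^{k-1}(1-\alpha_l)$. For $l\ge m$ and $X_l\ne0$, write

$$X_{l+1}=(1-\alpha_l)\|X_l\|(u_l+\xi_l),\qquad u_l=\frac{X_l}{\|X_l\|},\qquad\xi_l=\frac{\alpha_lZ(X_l,v_l)}{(1-\alpha_l)\|X_l\|}.$$

The $\xi_l$ are martingale differences with $\|\xi_l\|\le4\alpha_l\le1/2$, and $\log\|u_l+\xi_l\|=u_l^\top\xi_l+O(\alpha_l^2)$. For $X_m\neq0$, it follows that

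$$\log\frac{\|X_k\|}{\beta_{m,k}\|X_m\|}=\sum_{l=m}^{k-1}u_l^\top\xi_l+O(1/m).$$

We have $\sum_{l\ge m}16\alpha_l^2\le32a^2/m$. By the Azuma–Hoeffding inequality, conditionally on $X_m$, the sum exceeds $1/2$ in modulus with probability at most $2e^{-m/(256a^2)}$. For large $m$ and every $k\ge m$, we conclude that

$$\mathbb P\Big(\tfrac12\beta_{m,k}\|X_m\|\le\|X_k\|\le2\beta_{m,k}\|X_m\|\ \Big|\ X_m\Big)\ge1-2e^{-m/(256a^2)}.\tag{18}$$

This also holds when $X_m=0$, since the iterates then stay at the origin.

Take $m=\lfloor\theta k\rfloor$ with $\theta\in(0,1)$. As $k$ grows, $m$ takes every large integer value and $\beta_{m,k}\to\theta^a$.

For part 1, let $\theta^a=3\delta/r$. If $S_m\ge r$, then $\mathbb P(\|X_m\|\ge r)\ge N^{-m}$, and (18) gives $\mathbb P(\|X_k\|\ge\delta)\ge\frac12N^{-m}$ for large $k$.

For part 2, let $\theta^a=\delta/(3r)$. If $S_m\le r$, then (18) gives $\mathbb P(\|X_k\|\ge\delta)\le2e^{-m/(256a^2)}$ for large $k$. Taking logarithms proves all the claims. ∎

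## Appendix D.

*Proof of Theorem 3.* We use a sequence of increasingly rare losses. The $j$-th loss keeps the second coordinate almost constant, provided that the first coordinate has reached a distant level $r_j$. One sample of the next loss, taken at the first step, reaches that level. Whether this is both affordable and sufficient depends on the horizon $k$.

*The instance.* Write $x=(z,h)$ and let $X_1=(0,4)$. Note that $\alpha_l<1/2$ for all $l$. Put $r_j=\beta^j$, where $\beta=\max\{1/\alpha_1,1+6e^6\}$. Given strictly increasing positive integers $c_j$, define, for $j\ge1$,

$$N_j=2^jc_j,\qquad\varepsilon_j=\frac{2^{-j}}{a(1+\log N_{j+1})},\qquad k_j=\min\Big\{k:\varepsilon_j\sum_{l<k}\alpha_l\ge3\Big\}.$$

The numbers $\varepsilon_j\le1/2$ decrease to zero, so $k_j\to\infty$. Since $k_j$ is determined by $c_{j+1}$, we can choose the $c_j$ recursively so that

$$c_j\ge r_j^2,\qquad e^{-c_j}\Phi(2r_j)\le2^{-j},\qquad c_{j+2}\ge jk_j.$$

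Let $\pi_j=e^{-c_j}$ for $j\ge1$, and let $\pi_0=1-\sum_{j\ge1}\pi_j\ge3/4$. Take a smooth function $\psi$ with $0\le\psi''\le1$, $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[2,\infty)$. Define

$$\phi_j(z,h)=\tfrac12(z-r_j)^2+\psi(h-4+r_j-z)+\varepsilon_jh+q_4(h),\qquad j\ge1,$$

$$\phi_0(x)=\frac1{\pi_0}\Big(\tfrac12\|x\|^2-\sum_{j\ge1}\pi_j\phi_j(x)\Big),$$

and sample $\phi_j$ with probability $\pi_j$. The series converges locally uniformly with all derivatives, and $f(x)=\frac12\|x\|^2$.

For $j\ge1$, the Hessian eigenvalues of $\phi_j$ lie in $[0,3]$. Those of $\phi_0$ therefore lie in $[1/4,4/3]$. The noise has norm at most $2r_j$ for $j\ge1$, and at most $1$ for $j=0$. Hence the moment condition holds, and the instance is regular by Lemma 1. Direct differentiation gives $\partial_h^2\phi_j\le2$ for all $j\ge0$, as well as $\partial_z\phi_0\ge z$. For $1\le h\le4$, it gives

$$\partial_h\phi_0\ge\tfrac12,\qquad\partial_h\phi_j=\varepsilon_j+\psi'(h-4+r_j-z)\quad(j\ge1).\tag{19}$$

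*Horizons at which $h$ can stay large.* Let $k=c_{m+1}$ with $m\ge2$. Sample loss $m+1$ at the first step. At step $l$, where $2\le l<k$, sample the largest $j\in\{2,\dots,m\}$ with $l\le k/N_j$, or $j=1$ if there is none. The negative logarithm of the probability of this sequence is at most

$$c_{m+1}+c_1k+\sum_{j\ge2}c_jk/N_j\le(c_1+2)k.$$

The first step moves $z$ to at least $\alpha_1r_{m+1}\ge r_m$ and lowers $h$ by at most $1$. If $z\ge r_j$ and $|h|\le4$, a step with loss $j$ keeps $z\ge r_j$ and lowers $h$ by exactly $\alpha_l\varepsilon_j$. The sampled indices do not increase, so this describes all later steps as long as $h\ge-4$. Loss $j\le m$ is used only when $l>k/N_{j+1}$. These steps therefore lower $h$ by a total of at most

$$\sum_j\varepsilon_j\,a(1+\log N_{j+1})\le1.$$

Hence $\mathbb P(h_k\ge2)\ge e^{-(c_1+2)k}$ for $k=c_{m+1}$, which proves the first assertion.

*Horizons at which it cannot.* Let $k=k_m$. The probability that an index above $m+1$ is sampled before time $k$ is at most $2ke^{-c_{m+2}}\le2ke^{-mk}$. We show that $h_k\le1$ whenever this does not happen.

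Suppose instead that $h_k>1$. Since $\alpha_l\partial_h^2\phi_j\le1$, the updated value of $h$ is nondecreasing in its current value. By (19), the set $\{h\le1\}$ is therefore absorbing. It follows that $h$ decreases and stays in $(1,4]$ up to time $k$.

Consider the gap $u=r_{m+1}-\max\{z-1,r_m\}$. We claim that, up to time $k$,

$$u\ge6e^{2(h-1)}.\tag{20}$$

Initially $u=r_{m+1}-r_m\ge6e^6$, so (20) holds. A step with a loss $j\le m$, including $j=0$, gives $z'\le\max\{z,r_m+1\}$. It does not decrease $u$, so it preserves (20).

A step of size $\alpha$ with loss $m+1$ gives $z'-1\le(1-\alpha)(z-1)+\alpha r_{m+1}$, and hence $u'\ge(1-\alpha)u\ge e^{-2\alpha}u$. Before this step, (20) gives $r_{m+1}-z\ge5$, so the argument of $\psi'$ in (19) is at least $2$. Thus $h'\le h-\alpha$, and (20) is preserved again.

We have also shown that every step with loss $m+1$ lowers $h$ by at least $\alpha_l$. By (19), every other step lowers it by at least $\varepsilon_m\alpha_l$. Therefore $h_k\le4-\varepsilon_m\sum_{l<k}\alpha_l\le1$, a contradiction.

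It follows that $\mathbb P(h_k>1)\le2ke^{-mk}$ for $k=k_m$, which proves the second assertion. Condition (5) fails for $F=\{h\ge2\}$ and $G=\{h>1\}$. ∎
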